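\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}
\title[]{Optimal Contraction Constants for Random Sums in $\mathbb{Z}_p$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a sum of $\ell$ i.i.d.\ random variables in $\Z_p$, each taking every value with probability at most $1/2$. Let $Q_\ell$ be the largest point probability of the sum and $c_\ell$ its collision probability. We prove that
\[
c_{\ell+1}-\frac1p\leq\frac{2\ell+1}{2\ell+2}\Big(c_\ell-\frac1p\Big)
\]
for all $\ell$ and all primes $p$, and that for each $\ell$ this is the best constant independent of $p$. For symmetric summands and even $m>\ell$, it follows that the best factor relating $Q_m-1/p$ to $Q_\ell-1/p$ is that of the simple random walk on $\Z$. For symmetric summands and $m=3\ell$, the step iterated in a recent paper of Costa, the best factor tends to $1/\sqrt3$. We also give sharp versions for summands with a larger atom, and the collision inequality extends to all finite abelian groups.

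Finally, we show that symmetry is needed for the statement on $Q_\ell$: for every large $\ell$ there are uniform distributions on arbitrarily large sets with $Q_{3\ell}>0.582\,Q_\ell$ for all large $p$.
\end{abstract}
\maketitle

\section{Introduction}

How likely is a sum of independent random variables to take a prescribed value? The question goes back to Littlewood and Offord \cite{LO}. For a sum of $\ell$ nonzero real numbers with random signs, Erd\H{o}s \cite{E} found the exact answer
\[
E_\ell:=2^{-\ell}\binom{\ell}{\lfloor \ell/2\rfloor},
\]
which is attained by the simple random walk. Summands whose point probabilities are bounded by some $\lambda<1$ were studied by Leader and Radcliffe \cite{LR} and recently by Kurauskas \cite{K}. In $\Z_p$, sharp results come from the rearrangement inequalities of Lev \cite{L2} and of Madiman, Wang and Woo \cite{MWW}. We refer to \cite{JS} for other groups and to \cite{PS} for sampling without replacement.

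Let $Y_1,Y_2,\dots$ be i.i.d.\ with values in $\Z_p$, and write
\[
S_\ell=Y_1+\dots+Y_\ell,\qquad Q_\ell=\max_x\PP[S_\ell=x],\qquad c_\ell=\sum_x\PP[S_\ell=x]^2 .
\]
Our starting point is a paper of Costa \cite{C}. He proves that $Q_3\le C_3\lambda$ whenever $Q_1\le\lambda\le 9/10$ and $p>2/\lambda$, where $1-C_3$ is of order $10^{-12}$. Applied to blocks of $\ell$ summands, this says that $Q_{3\ell}\le C_3Q_\ell$ as long as $Q_\ell>2/p$. Iteration then gives a power decay with exponent $\nu=-\log_3C_3$.

The right exponent for comparing $Q_\ell$ with $Q_1$ is known to be $1/2$ (see \cite{L1,L2}). Costa's step asks for something finer, since it compares a sum with a shorter sum of the same variables. The quantity $Q_\ell$ may be far smaller than the worst case allows, and then bounds in terms of $Q_1$ do not tell us how much the next summands will gain. Applying the rearrangement inequalities to blocks replaces $C_3$ by roughly $3/4$ when $Q_\ell$ is small. However, this factor does not improve as $\ell$ grows, and the method gains nothing from $\ell$ to $m\le2\ell$ summands. In this paper we determine how far the step can be improved for collision probabilities and for symmetric distributions, and we exhibit an obstruction for general distributions.

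Similar questions have been studied for entropy. Tao \cite{T} conjectured that, in a torsion-free group, the Shannon entropy of $S_{\ell+1}$ exceeds that of $S_\ell$ by at least $\frac12\log\frac{\ell+1}{\ell}-o(1)$ as the entropy of $Y_1$ tends to infinity. He proved this for $\ell=1$, and Gavalakis \cite{G} proved it for log-concave integer variables; see also \cite{W}. For R\'enyi entropies, which include $-\log c_\ell$ and $-\log Q_\ell$, the entropy power inequalities of \cite{MMR,RS} compare a sum with its individual summands. We are not aware of an earlier sharp comparison between $c_{\ell+1}$ and $c_\ell$.

We now describe the contents. Section~2 collects the known inequalities that we use or compare with. Section~3 contains the main result, Theorem~\ref{collision}. When $Q_1\le1/2$, and so for the uniform distribution on any set with at least two elements, it states that
\begin{equation}\label{intro1}
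c_{\ell+1}-\frac1p\leq\frac{2\ell+1}{2\ell+2}\Big(c_\ell-\frac1p\Big)
\end{equation}
for every $\ell$ and every prime $p$. Here and below, a constant is called optimal if no smaller one works for all primes. The constant in \eqref{intro1} is optimal for each $\ell$, and restricting to sets larger than any fixed size lowers it only by $o(\ell^{-2})$. The theorem also gives the optimal constant for each value $c_1>1/2$. It holds in every finite abelian group, with $p$ the least prime factor of the order.

If $Y_1$ is moreover symmetric, that is, distributed as $-Y_1$, we obtain a relative form of Erd\H{o}s's bound. For $p$ odd, $Q_1\le1/2$ and even $m>\ell$,
\begin{equation}\label{intro2}
Q_m-\frac1p\le\frac{E_m}{E_\ell}\Big(Q_\ell-\frac1p\Big),
\end{equation}
again with the optimal constant. For symmetric distributions bounded by any fixed $\lambda<1$, the optimal constant for $m=3\ell$ is $3^{-1/2}+O_\lambda(1/\ell)$. Thus the exponent $1/2$ is attained, in the limit, by each single step of the iteration.

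In Section~4 we show that this fails without symmetry, even for uniform distributions. For every large $\ell$ we construct arbitrarily large sets with $Q_{3\ell}>0.582\,Q_\ell$ for all large $p$, whereas $3^{-1/2}=0.577\ldots$ Over short ranges the difference is one of order of magnitude. For small fixed $\epsilon$ and large $\ell$, adding $\epsilon\ell$ summands removes a fraction of at least about $\epsilon/2$ from $Q_\ell-1/p$ in the symmetric case, but only $O(\epsilon^2)$ in our examples.

\section{Known inequalities}

We first recall the result against which ours should be measured. It is not used in the proofs of our theorems.

\begin{thm}[Lev, \cite{L2}]\label{lev}
Let $A_1,\dots,A_k$ be nonempty subsets of $\Z_p$. The largest number of representations of an element of $\Z_p$ as $a_1+\dots+a_k$, with $a_i\in A_i$, does not decrease if each $A_i$ is replaced by an interval of the same size.
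\end{thm}

A distribution bounded by $1/n$ is a mixture of uniform distributions on sets of size $n$. Hence, if $Q_\ell\le1/n$ and $p>2n$, then
\begin{equation}\label{threequarters}
Q_{3\ell}\le\frac{3+1/n^2}{4n}.
\end{equation}

From now on $G$ is a nontrivial finite abelian group and $p$ is the least prime factor of $|G|$. The notation $S_\ell,Q_\ell,c_\ell$ is kept for variables in $G$ or in $\Z$, with $S_0=0$. For a distribution $\mu$ on $G$ and a character $\xi\in\widehat G$ we put $\hat\mu(\xi)=\sum_x\mu(x)\xi(x)$. If $\mu$ is the distribution of $Y_1$, Parseval's identity gives
\begin{equation}\label{parseval}
c_\ell=\frac1{|G|}\sum_{\xi\in\widehat G}|\hat\mu(\xi)|^{2\ell}.
\end{equation}
The sequence $Q_\ell$ is nonincreasing, and $c_\ell\le Q_\ell$. By Cauchy--Schwarz, $Q_{2\ell}\le c_\ell$. If $Y_1$ is symmetric, then $\PP[S_{2\ell}=0]=c_\ell$, and so $Q_{2\ell}=c_\ell$.

\begin{thm}[Kneser; see {\cite[Theorem 5.5]{TV}}]\label{kneser}
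Let $A,B$ be nonempty subsets of a finite abelian group and let $H$ be the stabilizer of $A+B$. Then $|A+B|\ge|A|+|B|-|H|$.
\end{thm}

We will apply this theorem to the level sets of a Fourier transform. That idea is classical: see Hal\'asz \cite{H} and Lev \cite{L1}. It rests on the following well-known lemma, whose first part is usually attributed to Yudin.

\begin{lem}\label{angle}
Let $\mu$ be a distribution on $G$. Each of the following functions $\beta:\widehat G\to[0,\pi/2]$ satisfies $\beta(\xi\eta)\le\beta(\xi)+\beta(\eta)$:
\begin{itemize}
\item[(a)] $\beta=\arccos|\hat\mu|$;
\item[(b)] $\beta=\frac12\arccos\hat\mu$, provided that $\mu$ is symmetric.
\end{itemize}
\end{lem}
\begin{proof}
Regard $L^2(\mu;\mathbb C)$ as a real Hilbert space. The angle is a metric on its unit sphere, and it is preserved under multiplication by a function of modulus one. For complex numbers $|z|=|w|=1$, the triangle inequality for the vectors $1$, $z\xi$ and $zw\xi\eta$ therefore reads
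\[
\arccos\operatorname{Re}\big(zw\hat\mu(\xi\eta)\big)\le\arccos\operatorname{Re}\big(z\hat\mu(\xi)\big)+\arccos\operatorname{Re}\big(w\hat\mu(\eta)\big).
\]
For (b) take $z=w=1$. For (a) choose $z,w$ so that $z\hat\mu(\xi)$ and $w\hat\mu(\eta)$ are nonnegative, and note that the left-hand side is at least $\arccos|\hat\mu(\xi\eta)|$.
\end{proof}

Our constants are ratios of the numbers
\[
B_\ell(\kappa):=\frac2\pi\int_0^{\pi/2}(1-\kappa\sin^2t)^\ell\,dt,\qquad 0<\kappa\le1 .
\]
By Fourier inversion, $B_\ell(\kappa)$ is the collision probability of the binomial distribution with parameters $\ell$ and $\theta$, where $4\theta(1-\theta)=\kappa$. It is also the probability of being at $0$ after $\ell$ steps for the walk on $\Z$ whose steps $-1,0,1$ have probabilities $\kappa/4$, $1-\kappa/2$, $\kappa/4$. We write
\[
b_\ell:=B_\ell(1)=4^{-\ell}\binom{2\ell}{\ell},\qquad\text{so that}\qquad\frac{b_{\ell+1}}{b_\ell}=\frac{2\ell+1}{2\ell+2},\qquad E_\ell=b_{\lceil\ell/2\rceil}.
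\]
Laplace's method gives, uniformly for $\kappa$ bounded away from $0$,
\begin{equation}\label{laplace}
B_\ell(\kappa)=(\pi\kappa\ell)^{-1/2}\big(1+O(1/\ell)\big).
\end{equation}

\section{Anticoncentration from $\ell$ to $m$ summands}

Theorem~\ref{kneser} and Lemma~\ref{angle} show, roughly, that the distribution function of $\beta$ is superadditive until it reaches $1$. We need to use this information without any loss. We first prove two integral inequalities for superadditive functions, and then show that the inequality we want is a positive combination of them. The first comes from pairing $t$ with $R-t$, a standard device for superadditive functions (compare \cite{BO}). The second comes from averaging over triples with sum zero.

\begin{lem}\label{basic}
Let $R>0$, and let $V:[0,R)\to[0,1]$ be nondecreasing, with $V(u+v)\ge V(u)+V(v)$ whenever $u,v\ge0$ and $u+v<R$. For $k\in C^2[0,R]$ put
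\[
L(k):=-k'(R)+\int_0^Rk''(t)V(t)\,dt .
\]
Then $L(k)\ge0$ for $k(t)=\sin(\pi t/R)$, and for $k(t)=t(R^2-t^2)^i$ with $i\ge2$ an integer.
\end{lem}
\begin{proof}
Let $0<t<R$. Since $V(t)+V(v)\le1$ for all $v<R-t$, we have $V(t)+V(R-t)\le1$ whenever $V$ is continuous at $R-t$, hence for almost every $t$. The function $\sin(\pi t/R)$ is symmetric about $R/2$, so
\[
\int_0^R\sin(\pi t/R)V(t)\,dt\le\frac12\int_0^R\sin(\pi t/R)\,dt=\frac R\pi .
\]
Thus $L(\sin(\pi t/R))\ge\pi/R-(\pi/R)^2R/\pi=0$.

Now let $k(t)=t(R^2-t^2)^i$ with $i\ge2$. Then $k'(R)=0$ and
\[
k''(t)=2i\,t\,(R^2-t^2)^{i-2}\big((2i+1)t^2-3R^2\big).
\]
Superadditivity forces $V(0)=0$, and we extend $V$ to an odd function on $(-R,R)$. If $u,v,w\in(-R,R)$ and $u+v+w=0$, then
\begin{equation}\label{triple}
uvw\,\big(V(u)+V(v)+V(w)\big)\ge0 .
\end{equation}
Indeed, the expression is unchanged by permuting the variables or changing all their signs, so we may assume $u,v\ge0$. Then $uvw\le0$, and the bracket equals $V(u)+V(v)-V(u+v)\le0$.

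For $(x,y)$ in the open disc $D$ of radius $R$ about the origin, take
\[
u=x,\qquad v=\frac{-x+\sqrt3y}{2},\qquad w=\frac{-x-\sqrt3y}{2}.
\]
These numbers lie in $(-R,R)$, their sum is zero, and $4uvw=x(x^2-3y^2)$. We integrate \eqref{triple} over $D$ against the weight $(R^2-x^2-y^2)^{i-5/2}$, which is integrable because $i\ge2$. Rotation by $2\pi/3$ preserves the weight and permutes $u,v,w$ cyclically. The three terms therefore contribute equally, and
\begin{equation}\label{disc}
\iint_D V(x)\,x(x^2-3y^2)(R^2-x^2-y^2)^{i-5/2}\,dy\,dx\ge0 .
\end{equation}
Put $s=\sqrt{R^2-x^2}$. By the beta integral, there is $C_i>0$ such that
\[
\int_{-s}^s(s^2-y^2)^{i-5/2}dy=C_is^{2i-4},\qquad
\int_{-s}^sy^2(s^2-y^2)^{i-5/2}dy=\frac{C_is^{2i-2}}{2i-2}.
\]
Hence the integral over $y$ in \eqref{disc} equals
\[
\frac{C_i}{2i-2}\,V(x)\,x\,(R^2-x^2)^{i-2}\big((2i+1)x^2-3R^2\big).
\]
This is a positive constant times the even function $k''(x)V(x)$, so $L(k)\ge0$.
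\end{proof}

The next lemma handles the fact that superadditivity is only available below the point $R$ at which the level sets fill the whole dual group.

\begin{lem}\label{decomp}
Let $\pi/4\le R\le\pi/2$, let $j\ge1$ be an integer, and put
\[
k_j(t):=\sin t\,\cos t\,\big(\cos^{2j}t-\cos^{2j}R\big).
\]
There are nonnegative numbers $a_1,a_2,\dots$ such that
\begin{equation}\label{series}
k_j(t)=a_1\sin(\pi t/R)+\sum_{i\ge2}a_i\,t(R^2-t^2)^i,
\end{equation}
with locally uniform convergence in $\mathbb C$.
\end{lem}
\begin{proof}
An even entire function of $t$ is an entire function of $z=R^2-t^2$. We call it \emph{positive} if all its Taylor coefficients in $z$ are nonnegative. Sums, products and locally uniform limits of positive functions are positive. For $s\ge R$, the function
\[
1-\frac{t^2}{s^2}=\frac{s^2-R^2+z}{s^2}
\]
is positive. Since $R\le\pi/2$, Euler's product shows that $\cos t$ is positive.

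We start with $j=1$. We have $k_1(t)=\frac12\sin(2t)\sin(R+t)\sin(R-t)$, so Euler's product for the sine gives
\[
\frac{k_1(t)}t=\sin^2R\,\prod_{i\ge1}\Big(1-\frac{t^2}{s_i^2}\Big),
\]
where, for $n\ge0$,
\[
s_{4n+1}=n\pi+R,\quad s_{4n+2}=n\pi+\frac\pi2,\quad s_{4n+3}=(n+1)\pi-R,\quad s_{4n+4}=(n+1)\pi .
\]
From $2R\le\pi\le4R$ we get $R\le s_i\le iR$ for every $i$. In particular, $k_1(t)/t$ is positive and divisible by $z$.

CASE 1: $R=\pi/2$. Here $s_1=s_2=s_3=R$, so $k_1(t)/t$ is divisible by $z^3$. Then \eqref{series} holds with $a_1=0$.

CASE 2: $R<\pi/2$. Here $s_i>R$ for $i\ge2$, and there are constants $C,C'>0$ such that
\[
\frac{k_1(t)}t=Cz\prod_{i\ge2}\Big(1+\frac z{s_i^2-R^2}\Big),\qquad
\frac{\sin(\pi t/R)}t=C'z\prod_{i\ge2}\Big(1+\frac z{i^2R^2-R^2}\Big).
\]
Since $s_i\le iR$, each coefficient of the first product is at least the corresponding coefficient of the second. Both products have constant term $1$. With $a_1=C/C'$, the function $(k_1(t)-a_1\sin(\pi t/R))/t$ is therefore positive and divisible by $z^2$, which is \eqref{series}.

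For general $j$ we write $k_j=k_1P$, where $P(t)=\sum_{i=0}^{j-1}\cos^{2i}t\,\cos^{2(j-1-i)}R$ is positive. Thus $P=P(R)+zP_1$, with $P(R)\ge0$ and $P_1$ positive. The function $P(R)k_1$ has the form \eqref{series}. So does $zP_1k_1$, because $zP_1k_1/t$ is positive and divisible by $z^2$.
\end{proof}

\begin{prop}\label{moments}
Let $\tau$ be a finitely supported probability measure on $[0,\pi/2]$, and put $V(t)=\tau([0,t])$ for $t\ge0$. Assume that $\int\cos^2t\,d\tau\le1/2$ and that
\begin{equation}\label{capped}
V(u+v)\ge\min\{1,V(u)+V(v)\}\qquad\text{for all }u,v\ge0 .
\end{equation}
Then, for every $\kappa\in(0,1]$, the sequence
\[
\frac1{B_\ell(\kappa)}\int(1-\kappa\sin^2t)^\ell\,d\tau(t),\qquad\ell=0,1,2,\dots,
\]
is nonincreasing.
\end{prop}
\begin{proof}
First let $\kappa=1$, and put $M_j=\int\cos^{2j}t\,d\tau$. We must show that
\begin{equation}\label{step}
(2j+2)M_{j+1}\le(2j+1)M_j\qquad(j\ge0).
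\end{equation}
For $j=0$ this is the assumption $M_1\le1/2$. Let $R$ be the largest point in the support of $\tau$. Since $\cos^2R\le M_1\le1/2$, we have $R\ge\pi/4$. On $[0,R)$ we have $V<1$, so by \eqref{capped} Lemma~\ref{basic} applies. Integrating the identity $k'(R)-k'(s)=\int_s^Rk''(t)\,dt$ with respect to $d\tau(s)$ gives $L(k)=-\int k'\,d\tau$.

Let $j\ge1$. The series \eqref{series} and its derivatives converge uniformly on $[0,R]$, so Lemmas~\ref{basic} and~\ref{decomp} give $L(k_j)\ge0$. Moreover,
\[
k_j'(t)=(2j+2)\cos^{2j+2}t-(2j+1)\cos^{2j}t-(2\cos^2t-1)\cos^{2j}R .
\]
It follows that
\[
(2j+2)M_{j+1}-(2j+1)M_j\le(2M_1-1)\cos^{2j}R\le0,
\]
which is \eqref{step}. In other words, $q_j:=M_j/b_j$ is nonincreasing.

Now let $\kappa<1$. Put $w_{\ell,j}=\binom\ell j\kappa^j(1-\kappa)^{\ell-j}b_j$, which is zero for $j>\ell$. Expanding $(1-\kappa+\kappa\cos^2t)^\ell$, we find
\[
F_\ell:=\int(1-\kappa\sin^2t)^\ell\,d\tau=\sum_jw_{\ell,j}q_j,\qquad B_\ell(\kappa)=\sum_jw_{\ell,j}.
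\]
Therefore
\[
F_\ell B_{\ell+1}(\kappa)-F_{\ell+1}B_\ell(\kappa)=\sum_{0\le i<j\le\ell+1}(q_i-q_j)\big(w_{\ell,i}w_{\ell+1,j}-w_{\ell+1,i}w_{\ell,j}\big).
\]
In each term the first factor is nonnegative. The second is a positive multiple of
\[
\binom\ell i\binom{\ell+1}j-\binom{\ell+1}i\binom\ell j=\frac{j-i}{\ell+1}\binom{\ell+1}i\binom{\ell+1}j>0 .
\]
Hence $F_\ell/B_\ell(\kappa)$ is nonincreasing.
\end{proof}

We now transfer this statement to the dual group.

\begin{prop}\label{dual}
Let $\beta:\widehat G\to[0,\pi/2]$ satisfy $\beta(\xi\eta)\le\beta(\xi)+\beta(\eta)$, and suppose that the average of $\cos^2\beta$ over $\widehat G$ is at most $1/2$. Let $\kappa\in(0,1]$, and let $d_\ell$ be the average of $(1-\kappa\sin^2\beta)^\ell$ over $\widehat G$. Then, for $0\le\ell\le m$,
\[
d_m-\frac1p\le\frac{B_m(\kappa)}{B_\ell(\kappa)}\Big(d_\ell-\frac1p\Big).
\]
\end{prop}
\begin{proof}
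Put $N=|G|$ and list the characters in nondecreasing order of $\beta$. Discard the first $N/p$, and let $\tau$ be the distribution of $\beta(\xi)$ for $\xi$ uniform among the others. We have discarded the largest values of $\cos^2\beta$, so $\int\cos^2t\,d\tau\le1/2$. With $\Lambda_t=\{\xi:\beta(\xi)\le t\}$, the distribution function of $\tau$ is
\[
V(t)=\frac{\max\{0,|\Lambda_t|-N/p\}}{N-N/p}.
\]
Let us check \eqref{capped}. It is clear if $V(u+v)=1$, or if $V(u)$ or $V(v)$ vanishes. Otherwise the product set $\Lambda_u\Lambda_v\subseteq\Lambda_{u+v}$ is a nonempty proper subset of $\widehat G$. Its stabilizer is a proper subgroup, and so has at most $N/p$ elements. Theorem~\ref{kneser} gives $|\Lambda_{u+v}|\ge|\Lambda_u|+|\Lambda_v|-N/p$, that is, $V(u+v)\ge V(u)+V(v)$.

Write $d_\ell=U_\ell+(1-1/p)F_\ell$, where $U_\ell$ is the contribution of the discarded characters and $F_\ell=\int(1-\kappa\sin^2t)^\ell\,d\tau$. Put $r=B_m(\kappa)/B_\ell(\kappa)\le1$. Proposition~\ref{moments} gives $F_m\le rF_\ell$. Since $U_m\le U_\ell\le1/p$, we also have
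\[
U_m-\frac1p\le U_\ell-\frac1p\le r\Big(U_\ell-\frac1p\Big).
\]
Combining the two estimates proves the claim.
\end{proof}

\begin{thm}\label{collision}
Let $G$ be a nontrivial finite abelian group and $p$ the least prime factor of $|G|$. Let $Y_1,Y_2,\dots$ be i.i.d.\ nonconstant variables in $G$, and put $\kappa=\min\{1,2(1-c_1)\}$. Then, for $0\le\ell\le m$,
\begin{equation}\label{main}
c_m-\frac1p\le\frac{B_m(\kappa)}{B_\ell(\kappa)}\Big(c_\ell-\frac1p\Big).
\end{equation}
In particular, \eqref{intro1} holds whenever $c_1\le1/2$, and hence whenever $Q_1\le1/2$. For all $\kappa$, $\ell$ and $m$, no smaller constant works in all the groups $\Z_p$, even for distributions on two points.
\end{thm}
\begin{proof}
Let $\mu$ be the distribution of $Y_1$. By \eqref{parseval}, it suffices to write $|\hat\mu|^2=1-\kappa\sin^2\beta$ with $\beta$ as in Proposition~\ref{dual}.

CASE 1: $c_1\le1/2$. Here $\kappa=1$, and we take $\beta=\arccos|\hat\mu|$. It is subadditive by Lemma~\ref{angle}(a), and the average of $\cos^2\beta$ is $c_1$.

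CASE 2: $c_1>1/2$. Let $\rho$ be the distribution of $Y_1-Y_2$ conditioned to be nonzero. It is symmetric, so $\beta=\frac12\arccos\hat\rho$ is subadditive by Lemma~\ref{angle}(b). We have
\[
|\hat\mu|^2=c_1+(1-c_1)\hat\rho=1-\kappa\sin^2\beta,
\]
and the average of $\cos^2\beta=(1+\hat\rho)/2$ is $(1+\rho(0))/2=1/2$.

For optimality, let $Y_1\in\Z_p$ take the values $1$ and $0$ with probabilities $\theta$ and $1-\theta$, where $4\theta(1-\theta)=\kappa$. Then $2(1-c_1)=\kappa$. If $p>m$, we have $c_\ell=B_\ell(\kappa)$ and $c_m=B_m(\kappa)$, and we let $p\to\infty$.
\end{proof}

One might hope for a noticeably better constant when the support is large. The next example rules this out. It also shows that the Gaussian value
\[
\sqrt{\frac{\ell}{\ell+1}}=\frac{2\ell+1}{2\ell+2}-\frac1{8\ell^2}+O(\ell^{-3})
\]
is not admissible. We state examples in $\Z$: for a finite set and a bounded number of summands, all probabilities are unchanged by reduction modulo a large prime.

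\begin{prop}\label{large}
For every $n\ge2$ and $\epsilon>0$ there is a set $A=-A\subseteq\Z$ of size $2n$ such that, for $Y_1$ uniform on $A$ and all sufficiently large $\ell$,
\[
\frac{c_{\ell+1}}{c_\ell}\ge\frac{2\ell+1}{2\ell+2}-\frac\epsilon{\ell^2}.
\]
\end{prop}
\begin{proof}
Take $A=\{\pm(M+1),\dots,\pm(M+n)\}$, with $M$ a positive integer. Put $\sigma^2=\EE Y_1^2$ and $\delta=\EE Y_1^4/\sigma^4-1$, so that $\delta\to0$ as $M\to\infty$. Since $A$ contains two consecutive integers, $\varphi(t)=\EE e^{itY_1}$ satisfies $|\varphi(t)|<1$ for $0<|t|\le\pi$. Near the origin,
\[
\log\varphi(t)^2=-\sigma^2t^2+\frac{\delta-2}{12}\sigma^4t^4+O(t^6).
\]
Laplace's method gives, for a constant $a$ depending on $A$,
\begin{equation}\label{expansion}
c_\ell=\frac1{2\pi}\int_{-\pi}^\pi\varphi(t)^{2\ell}dt=\frac1{\sqrt{4\pi\sigma^2\ell}}\Big(1+\frac{\delta-2}{16\ell}+\frac a{\ell^2}+O_A(\ell^{-3})\Big).
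\end{equation}
Consequently
\[
\frac{c_{\ell+1}}{c_\ell}=\sqrt{\frac\ell{\ell+1}}+\frac{2-\delta}{16\ell^2}+O_A(\ell^{-3})=\frac{2\ell+1}{2\ell+2}-\frac\delta{16\ell^2}+O_A(\ell^{-3}).
\]
It remains to choose $M$ with $\delta<16\epsilon$.
\end{proof}

\subsection{Point probabilities of symmetric sums}

\begin{thm}\label{symmetric}
Let $p$ be an odd prime, let $Y_1,Y_2,\dots$ be i.i.d.\ symmetric variables in $\Z_p$, and let $1\le\ell<m$.
\begin{itemize}
\item[(a)] If $Q_1\le1/2$ and $m$ is even, then
\[
Q_m-\frac1p\le\frac{E_m}{E_\ell}\Big(Q_\ell-\frac1p\Big).
\]
\item[(b)] If $1/2<Q_1<1$ and $\kappa=2(1-Q_1)$, then, for $m$ of either parity,
\[
Q_m-\frac1p\le\frac{B_m(\kappa)}{B_\ell(\kappa)}\Big(Q_\ell-\frac1p\Big).
\]
\end{itemize}
Both constants are optimal.
\end{thm}
\begin{proof}
(a) We have $Q_m=c_{m/2}$ and $c_{\lceil\ell/2\rceil}=Q_{2\lceil\ell/2\rceil}\le Q_\ell$. Since $\lceil\ell/2\rceil\le m/2$, Theorem~\ref{collision} gives the inequality with the constant $b_{m/2}/b_{\lceil\ell/2\rceil}=E_m/E_\ell$. If $Y_1$ is uniform on $\{-1,1\}$ and $p>2m$, then $Q_\ell=E_\ell$ and $Q_m=E_m$. Letting $p\to\infty$ proves optimality.

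(b) Because $p$ is odd and $Y_1$ is symmetric, the atom larger than $1/2$ is at $0$. Thus the distribution of $Y_1$ is $\mu=Q_1\delta_0+(1-Q_1)\rho$, with $\rho$ symmetric and $\rho(0)=0$. As before, $\beta=\frac12\arccos\hat\rho$ satisfies the hypotheses of Proposition~\ref{dual}, and now $\hat\mu=1-\kappa\sin^2\beta\ge0$. By Fourier inversion, $Q_\ell=\PP[S_\ell=0]$ is the average of $\hat\mu^\ell$, so that proposition gives the inequality. If $\rho$ is uniform on $\{-1,1\}$ and $p>2m$, then $Q_\ell=B_\ell(\kappa)$ and $Q_m=B_m(\kappa)$. Again we let $p\to\infty$.
\end{proof}

\begin{rem}
The parity condition in (a) cannot be dropped. For $Y_1$ uniform on $\{-1,0,1\}\subseteq\Z$ we have $Q_3/Q_1=7/9$, while $E_3/E_1=3/4$. Little is lost for odd $m$, however. The sequence $b_j\sqrt{2j+1}$ is decreasing, because $(2j+1)(2j+3)<(2j+2)^2$. Applying (a) with $2\lfloor m/2\rfloor$ in place of $m$, we get
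\begin{equation}\label{allm}
Q_m-\frac1p\le\sqrt{\frac{\ell+2}m}\,\Big(Q_\ell-\frac1p\Big)
\end{equation}
for all $m\ge\ell+2$, whenever $Y_1$ is symmetric and $Q_1\le1/2$.
\end{rem}

\begin{cor}\label{tripling}
Fix $0<\lambda<1$. Let $T_\ell(\lambda)$ be the least constant such that
\[
Q_{3\ell}-\frac1p\le T_\ell(\lambda)\Big(Q_\ell-\frac1p\Big)
\]
for all odd primes $p$ and all symmetric distributions on $\Z_p$ with $Q_1\le\lambda$. Then $T_\ell(\lambda)=3^{-1/2}+O_\lambda(1/\ell)$.
\end{cor}
\begin{proof}
The upper bound follows from \eqref{allm} when $Q_1\le1/2$. Otherwise it follows from Theorem~\ref{symmetric}(b) and \eqref{laplace}, since $\kappa\ge2(1-\lambda)$. For the lower bound, fix a set $A$ as in Proposition~\ref{large} with $|A|\ge1/\lambda$. From $c_{\lceil\ell/2\rceil}\le Q_\ell\le c_{\lfloor\ell/2\rfloor}$ and \eqref{expansion} we get $Q_\ell=(2\pi\sigma^2\ell)^{-1/2}(1+O_A(1/\ell))$ in $\Z$. For each $\ell$, reduce modulo $p$ and let $p\to\infty$.
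\end{proof}

\section{Slow contraction without symmetry}

For each fixed finite set of at least two integers, the local limit theorem gives $Q_{3\ell}/Q_\ell\to3^{-1/2}$. Also, Theorem~\ref{collision} makes no symmetry assumption. It is therefore tempting to expect Corollary~\ref{tripling} to hold for all distributions. We show that it does not.

For $2\le\ell<m$ define
\[
K(\ell,m):=\limsup_{n\to\infty}\ \sup_{A\subseteq\Z,\ |A|=n}\ \frac{Q_m}{Q_\ell},
\]
where $Y_1$ is uniform on $A$. Any constant that works for all distributions bounded by some $\lambda>0$, in $\Z_p$ for all large $p$, is at least $K(\ell,m)$.

Our sets are modelled on a density whose $\ell$-th convolution power has a flat top. Let
\[
h(t)=\tfrac1\ell\,t^{1/\ell-1}\,\mathbf 1_{t>0},\qquad f=h\,\mathbf 1_{(0,1]},\qquad\Gamma_\ell=\Gamma(1+1/\ell).
\]
For $\ell=2$ this density is familiar from autoconvolution problems (see \cite{SS}). As $\ell\to\infty$, the law with density $f^{*\ell}$ tends to the Dickman distribution. The beta integral gives
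\begin{equation}\label{hpower}
h^{*r}(x)=\frac{\Gamma_\ell^{\,r}}{\Gamma(r/\ell)}\,x^{r/\ell-1}\qquad(x>0).
\end{equation}
Moreover $f^{*r}\le h^{*r}$, with equality on $(0,1]$. In particular $f^{*\ell}\le\Gamma_\ell^{\,\ell}$ everywhere.

\begin{lem}\label{sets}
For $2\le\ell<m$ and $x>0$ we have $K(\ell,m)\ge f^{*m}(x)/\Gamma_\ell^{\,\ell}$.
\end{lem}
\begin{proof}
Fix $H\ge1$, and put $g=\min\{f,H\}$ and $w=\int g\le1$. The function $g$ is Lipschitz on $(0,1]$ and vanishes elsewhere. Form a random set $A\subseteq\{1,\dots,N\}$ by including each $i$ independently with probability $g(i/N)/H$. For $r\in\{\ell,m\}$, let $Z_r(y)$ be the number of tuples in $A^r$ with sum $y$.

Among the tuples in $\{1,\dots,N\}^r$ with sum $y$, only $O(N^{r-2})$ have a repeated entry. Comparing a Riemann sum with its integral, we obtain, uniformly in $y$ as $N\to\infty$,
\[
\EE Z_r(y)=H^{-r}N^{r-1}\big(g^{*r}(y/N)+o(1)\big).
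\]
Adding or removing one element of $A$ changes $Z_r(y)$ by at most $rN^{r-2}$. The bounded differences inequality \cite{M} therefore gives
\[
\PP\big[\,|Z_r(y)-\EE Z_r(y)|>N^{r-4/3}\,\big]\le2\exp(-2N^{1/3}/r^2).
\]
There are only $O(N)$ relevant values of $y$, and $|A|=(w/H+o(1))N$ with probability tending to $1$. Hence we can choose sets $A=A_N$ for which the sums of uniform elements of $A$ satisfy
\[
N\,\PP[S_r=y]=w^{-r}g^{*r}(y/N)+o(1)
\]
uniformly in $y$, for both values of $r$. Since $g^{*\ell}\le\Gamma_\ell^{\,\ell}$ and $g^{*m}$ is continuous, it follows that
\[
K(\ell,m)\ge w^{\ell-m}g^{*m}(x)/\Gamma_\ell^{\,\ell}\ge g^{*m}(x)/\Gamma_\ell^{\,\ell}.
\]
Now let $H\to\infty$ and use monotone convergence.
\end{proof}

\begin{thm}\label{example}
\begin{itemize}
\item[(a)] For all $\ell\ge2$ and $j\ge1$,
\[
K(\ell,\ell+j)\ge\frac{\Gamma(1+1/\ell)^j}{\Gamma(1+j/\ell)}\ge\exp\Big(-\frac{\pi^2j(j-1)}{12\ell^2}\Big).
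\]
\item[(b)] With $\gamma$ denoting Euler's constant,
\[
\liminf_{\ell\to\infty}K(\ell,3\ell)\ge\frac{167-150\log(5/2)}{16\,e^{2\gamma}}=0.5823\ldots>\frac1{\sqrt3}.
\]
\end{itemize}
\end{thm}
\begin{proof}
(a) The first inequality is Lemma~\ref{sets} with $x=1$, together with \eqref{hpower}. For the second, put $\psi(s)=\log\Gamma(1+s)-\pi^2s^2/12$. Then $\psi(0)=0$, and for $s\ge0$
\[
\psi''(s)=\sum_{n\ge1}\frac1{(n+s)^2}-\frac{\pi^2}6\le0 .
\]
Hence $\psi(j/\ell)\le j\psi(1/\ell)$, which is the claim.

(b) The value $f^{*m}(x)$ is the part of the convolution integral $h^{*m}(x)$ in which no variable exceeds $1$. By a union bound over the $m$ variables, for $x>1$,
\[
f^{*m}(x)\ge h^{*m}(x)-m\int_1^xh(t)\,h^{*(m-1)}(x-t)\,dt .
\]
Taking $m=3\ell$ and using \eqref{hpower}, we get
\[
\frac{f^{*3\ell}(x)}{\Gamma_\ell^{\,\ell}}\ge\Gamma_\ell^{\,2\ell}\left(\frac{x^2}2-\frac3{\Gamma_\ell\,\Gamma(3-1/\ell)}\int_1^xt^{1/\ell-1}(x-t)^{2-1/\ell}\,dt\right).
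\]
As $\ell\to\infty$ we have $\Gamma_\ell\to1$ and $\Gamma_\ell^{\,\ell}\to e^{-\gamma}$. The right-hand side therefore tends to
\[
\frac{e^{-2\gamma}}2\left(x^2-3\int_1^x\frac{(x-t)^2}t\,dt\right)=\frac{e^{-2\gamma}}4\big(11x^2-12x+3-6x^2\log x\big).
\]
The choice $x=5/2$ in Lemma~\ref{sets} gives the stated value.
\end{proof}

\subsection{Concluding remarks}
Theorems~\ref{collision} and~\ref{symmetric} also hold in $\Z$, with $1/p$ replaced by $0$. For finitely supported distributions one reduces modulo a large prime, and the general case follows by approximation in total variation. In terms of the collision entropy $H_2(S_\ell)=-\log c_\ell$, this means that
\[
H_2(S_{\ell+1})\ge H_2(S_\ell)+\log\frac{2\ell+2}{2\ell+1}
\]
for all i.i.d.\ integer variables with $H_2(Y_1)\ge\log2$. Equality holds at every step for a fair coin.

Theorem~\ref{collision} still gives information on point probabilities without symmetry. Since $Q_{2m}\le c_m$ and $c_\ell\le Q_\ell$, every distribution on $\Z_p$ with $Q_1\le1/2$ satisfies
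\[
Q_{2m}-\frac1p\le\frac{b_m}{b_\ell}\Big(Q_\ell-\frac1p\Big)\qquad(m\ge\ell).
\]
For large $\ell$, this constant is about $\sqrt2$ times the optimal symmetric one. We have not determined the optimal constant for point probabilities of general distributions. For the tripling step, Theorem~\ref{example} and \eqref{threequarters} show that $0.582<K(\ell,3\ell)\le3/4$ for all large $\ell$.

\end{document}
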